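# Stability of the Gaussian Error Floor in Deterministic Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—With the optimal denoiser and $N$ steps, the deterministic DDIM sampler reproduces an $L$-dimensional Gaussian source only up to a Kullback–Leibler (KL) divergence $D$ of order $L/N^2$. This paper asks whether that floor persists for sources that have the same covariance and are statistically indistinguishable from the Gaussian. It does not. For every smooth noise schedule and every sufficiently large fixed $N$, we construct a source with exactly the same covariance, within total variation distance $e^{-cL/N^2}$ of the Gaussian, whose terminal KL divergence is exponentially small in $L$. The order $L/N^2$ of the exponent is optimal. We also locate the point at which the floor begins to fail: to leading order, it survives all perturbations of size $e^{-\theta D}$ if and only if $\theta\ge1$. For regular non-Gaussian memoryless sources, a perturbation of size $e^{-\theta L/N^2}$ reduces the divergence to at most $\theta L/N^2$, again to leading order. The construction adds rare random codebooks, each of which controls the denoiser for exactly one step.

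## I. Introduction

Diffusion models [1], [2] generate data by repeatedly applying a denoiser to Gaussian noise. Even with the optimal denoiser, a finite number of steps leaves a discrepancy between the source and the generated distribution. For Gaussian sources this discrepancy can be computed. Such computations are used to design schedules [3]–[5] and to prove lower bounds for particular samplers [6], [7].

Sun, Poor and Zhang [3] carried out this computation for the deterministic DDIM sampler [8]. They showed that the dominant term of the terminal KL divergence is at least $\pi^4L/(64N^2)$, with equality under an anisotropic tangent law. They also showed that, among sources with a given covariance, the Gaussian minimizes a path-space divergence of the stochastic sampler. On that basis they interpreted the Gaussian discrepancy as a floor for general data. The path-space theorem does not compare terminal discrepancies, however, and this leaves a basic question open. How far must a source move from the Gaussian, at fixed covariance, before DDIM samples it more accurately?

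We answer this question in high dimension. Let $D$ denote the Gaussian discrepancy. To leading order, perturbations of total variation $e^{-\theta D}$ cannot lower the discrepancy when $\theta\ge1$, and can lower it to $\theta D$ when $\theta<1$. For sufficiently small $\theta>0$ they can make it exponentially small in the dimension. Thus the Gaussian needs order $\sqrt L$ steps for bounded error, while a constant number of steps suffices for a source that cannot be distinguished from it without exponentially many samples. The reduction to $\theta D$ also holds for a broad class of non-Gaussian memoryless sources.

The mechanism is as follows. Discretization error carries the sampler out of the typical set of the noisy source, and there an exponentially rare component can dominate the posterior. The difficulty is that one source determines the denoiser at every noise level, so a component that helps at one step also acts at the others. We remove this interference by making each component a random codebook, with its rate placed between the information rates at two consecutive noise levels. The codebook imitates a smooth prior at its own step and loses its influence at the next. The design then reduces to a control problem, whose solution leads the sampler around the typical set.

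The closest analysis of non-Gaussian corrections is that of Hurault, Moreau and Peyré [5]. They expand the discretization error for Gaussian scale mixtures in fixed dimension, where a small perturbation has a small effect. Cao et al. [9] and Zhou [10] alter an estimated score on a set of small probability to make a sampler fail. Here the denoiser must be exact for a single source at all noise levels, and the sampler must reproduce that same source. The two regimes of a random codebook are classical, as soft covering [11], [12] and the freezing of the random energy model [13]. They have been applied to diffusion models by Biroli et al. [14], and by Xun and Price [15] to prove query lower bounds. Our contribution is their use as one-step switches, together with the control construction and the converse.

Section II sets up the problem. Section III develops the construction and treats the Gaussian source. Section IV treats general sources and derives the stability threshold, and Section V concludes.

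*Notation:* $\gamma_d$ is the standard Gaussian law on $\mathbb R^d$, and laws are identified with their densities. We write $D_{\rm KL}$ for KL divergence, $\mathrm{TV}$ for total variation distance, $DT$ for the Jacobian of $T$, and $|\cdot|$ for the Euclidean norm. On $L^2(\gamma_d)$ we use the inner product $\langle f,g\rangle=\frac12\mathbb E[fg]$, with norm $\|\cdot\|$. For matrices, $\|\cdot\|$ is the operator norm. Constants $c,C$ may change from line to line.

## II. Preliminaries

### A. The Sampler in Normalized Coordinates

Let $L=nd$. We consider zero-mean sources whose covariance has eigenvalues $\mu_1,\dots,\mu_d>0$, each repeated $n$ times. The $\mu_\ell$ need not be distinct. In the eigenbasis, a vector consists of $n$ letters in $\mathbb R^d$, and $d\times d$ matrices act letter by letter.

A scalar or anisotropic schedule assigns signal and noise coefficients $\alpha_{\ell,t},\sigma_{\ell,t}$ to mode $\ell$. Put $s=1-t$ and $\tan\varphi_\ell(s)=\sqrt{\mu_\ell}\,\alpha_{\ell,t}/\sigma_{\ell,t}$. Dividing every coordinate by its standard deviation leaves all divergences unchanged and gives

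$$x_s=A_sY+B_sZ,\qquad A_s=\operatorname{diag}(\sin\varphi_\ell(s)),\quad B_s=\operatorname{diag}(\cos\varphi_\ell(s)).$$

Here $Y\sim q$ has identity covariance and $Z\sim\gamma_L$ is independent of $Y$. We assume throughout that

$$\varphi_\ell\in C^\infty[0,1],\qquad \dot\varphi_\ell>0\text{ on }[0,1],\qquad \varphi_\ell(0)=0,\qquad\varphi_\ell(1)=\pi/2 .$$

This covers the global tangent law of [3], as well as the anisotropic tangent law, for which $\varphi_\ell(s)=\pi s/2$.

Let $s_k=k/N$, and abbreviate $A_{s_k},B_{s_k}$ to $A_k,B_k$. With the optimal denoiser, DDIM starts from $\gamma_L$ and applies

$$T_k(x)=\mathbb E_q[x_{s_{k+1}}\mid x_{s_k}=x],\qquad k=0,\dots,N-1. \tag{1}$$

Let $\hat p_q$ be the output law, and let $\mathcal D_N(q)=D_{\rm KL}(q\|\hat p_q)$. For the Gaussian source, $T_k$ multiplies mode $\ell$ by $\cos(\varphi_\ell(s_{k+1})-\varphi_\ell(s_k))$. The expansion in [3] then reads

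$$\mathcal D_N(\gamma_L)=n\Big(\frac{\mathcal L}{N^2}+O(N^{-3})\Big),\qquad \mathcal L=\sum_{\ell=1}^d\Big(\frac12\int_0^1\dot\varphi_\ell^2\,ds\Big)^2\ge\frac{\pi^4d}{64}. \tag{2}$$

### B. Perturbed Sources

Call a law $p$ on $\mathbb R^d$ *regular* if it has mean zero, identity covariance, and density $\exp(-\frac12y^\top\Theta y+U(y))$, where $\Theta\succ0$ and $U$ is smooth with bounded derivatives of every positive order. Examples include $\gamma_d$ and, after normalization, every Gaussian smoothing of a compactly supported law.

For $\kappa>0$, let $\mathcal Q_p(\kappa)$ be the set of laws $q$ on $\mathbb R^L$ with mean zero, identity covariance, and

$$\mathrm{TV}(q,p^{\otimes n})\le e^{-\kappa n/N^2}.$$

The smallest attainable error coefficient is described by

$$\overline\Phi_p(\kappa)=\limsup_{N\to\infty}\ \limsup_{n\to\infty}\ \frac{N^2}{n}\inf_{q\in\mathcal Q_p(\kappa)}\mathcal D_N(q),$$

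and by $\underline\Phi_p(\kappa)$, defined with lower limits. We call a quantity *negligible* if it is $O(e^{-cn})$ for some $c>0$ that may depend on $N$. Multiplication by a polynomial in $n$ preserves negligibility.

### C. Basic Properties of the Sampling Maps

**Lemma 1.** *Fix $N\ge2$, and let $q$ have mean zero and identity covariance. The following hold for $1\le k<N$, with constants independent of $n$ and $q$.*

*(a) Given $x_{s_k}=x$, the posterior mean of $e^{c|Y|^2}$ is at most $e^{C(n+|x|^2)}$. Each posterior moment, and each of $T_k,DT_k,D^2T_k$, is bounded by a polynomial in $n$ and $|x|$.*

*(b) $T_k$ is injective. The values $T_k(x)$ and $DT_k(x)$ are affine functions of the posterior mean and covariance, respectively.*

*(c) Let $S$ be a map with $\|DS-I\|\le1/2$. Say that $T_k$ matches $S$ at $x$ if $|x|\le n$ and both $T_k(x)-S(x)$ and $DT_k(x)-DS(x)$ are negligible. In that case, every point negligibly close to $S(x)$ has a $T_k$-preimage negligibly close to $x$, at which $DT_k$ is negligibly close to $DS(x)$.*

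*(d) If $q(y)\ge e^{-C(n+|y|^2)}$ for all $y$, then $-\log\hat p_q(y)\le C'n(n+|y|^2)$ for all $y$.*

The proof is in Appendix A. The initial step needs no estimate, since $T_0(x)=B_{s_1}x$ for every zero-mean source.

## III. Terminal Discrepancy near the Gaussian Source

### A. Steering by Rare Components

We describe the construction for an arbitrary regular $p$, since Section IV uses it again. For a letter law $\nu$, write $\nu^s$ for the law of $x_s$ when $Y\sim\nu$. Let $X_s$ be the flow of the velocity field $\mathbb E_p[\dot A_sY+\dot B_sZ\mid x_s]$, so that $X_s$ carries $\gamma_d$ to $p^s$. The map $S(x)=\mathbb E_p[x_{s+h}\mid x_s=x]$ satisfies

$$\log\frac{p^{s+h}(S(x))\det DS(x)}{p^s(x)}=h^2\tilde e_s(x)+O(h^3). \tag{3}$$

We call $e(s)=\tilde e_s\circ X_s\in L^2(\gamma_d)$ the local error.

A *tilt* is a function $G$ with $\mathbb E_pG=0$ that is the sum of a quadratic polynomial and a smooth compactly supported function. A *program* consists of times $0<\tau_1<\dots<\tau_{m+1}<1$ and tilts $G_1,\dots,G_m$. The interval $[\tau_i,\tau_{i+1})$ is its $i$th phase. We also allow the empty program. Define

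$$g_i(s)(z)=\mathbb E_p[G_i(Y)\mid x_s=X_s(z)].$$

The *path* $f$ and the *gains* $\Psi_i$ of the program are given by

$$f(1)=0,\qquad \dot f=-e+\sum_i\mathbf 1_{[\tau_i,\tau_{i+1})}\,\dot g_i,\qquad \Psi_i=2\langle f,g_i\rangle-\|g_i\|^2. \tag{4}$$

At switching times, dots denote right derivatives. The program is *admissible at level $\kappa$* if for each $i$ there is $\zeta_i\in(0,\tau_i)$ such that

$$\Psi_i(\tau_i)>\kappa,\qquad \Psi_i(\tau_i)>\max_{[0,\zeta_i]}\Psi_i,\qquad \inf_{[\zeta_i,\tau_{i+1})}\dot\Psi_i>0. \tag{5}$$

The first condition will allow the added components to be rare. The other two will prevent them from acting too early.

A program defines a *planned sampler* on one letter, which may change its prior at every step. Let $J=\{k:\tau_1\le s_k<\tau_{m+1}\}$. Put $\nu_k\propto p\,e^{G_i/N}$ when $s_k$ is in phase $i$, and $\nu_k=p$ for $k\notin J$. Let $S_k$ be the map (1) with prior $\nu_k$. For large $N$ it is a diffeomorphism with $\|DS_k-I\|\le1/2$. Set $\pi_N=p$, and let $\pi_k$ be the law that $S_k$ carries to $\pi_{k+1}$. The terminal KL divergence of the planned sampler is then $D_{\rm KL}(\pi_0\|\gamma_d)$. Finally, let

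$$\Psi_{jk}=\int\log\frac{\nu_j^{s_k}}{p^{s_k}}\,d\pi_k .$$

**Proposition 1 (Single-Letter Expansion).** *For every program, $f(s)$ has mean zero and*

$$D_{\rm KL}(\pi_0\|\gamma_d)=N^{-2}\|f(0)\|^2+O(N^{-3}).$$

*If $s_j$ is in phase $i$, then, uniformly in $j$ and $k$,*

$$\Psi_{jk}=N^{-2}\Psi_i(s_k)+O(N^{-3}),\qquad \Psi_{j,k+1}-\Psi_{jk}=N^{-3}\dot\Psi_i(s_k)+O(N^{-4}).$$

*Proof sketch:* In the coordinates given by $X_s$, the function $N\log(\pi_k/p^{s_k})$ follows a discretization of (4). Expanding the three quantities in this function gives the result. The details, including the justification of (3), are in Appendix B.

The next proposition shows that in high dimension one source can supply all the planned priors.

**Proposition 2 (Realization by a Single Source).** *Let a program be admissible at level $\kappa>0$. There is $N_0$ such that, for each $N\ge N_0$ and all sufficiently large $n$, some $q\in\mathcal Q_p(\kappa)$ satisfies*

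$$\mathcal D_N(q)\le nD_{\rm KL}(\pi_0\|\gamma_d)+e^{-c_Nn},\qquad c_N>0 .$$

*The same $N_0$ works for all tilts in a small neighborhood of the given ones within a fixed finite-dimensional space. If $p=\gamma_d$, then $q$ is a finite Gaussian mixture.*

*Proof sketch:* For each $j\in J$ we add a codebook drawn from $\nu_j^{\otimes n}$, with weight slightly above $e^{-n\Psi_{jj}}$. By (5), it has negligible posterior weight before step $j$. At step $j$ it dominates and, by soft covering, reproduces the denoiser of $\nu_j^{\otimes n}$. At a later step $k$, its finite rate costs at least $c(k-j)/N^2$ in log-likelihood per letter, whereas its gain has grown by only $O((k-j)/N^3)$. The full proof is in Appendix C.

### B. Removal of the Floor

For $p=\gamma_d$, the flow $X_s$ is the identity. Identify $u\in\mathbb R^d$ with the function $\sum_\ell u_\ell(z_\ell^2-1)$. This identification is an isometry, and under it

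$$e(s)=\tfrac12\big(\dot\varphi_\ell(s)^2\big)_{\ell\le d},\qquad g_i(s)=A_s^2G_i\quad\text{for }G_i\in\mathbb R^d .$$

Put $a(s)=\int_0^se$ and $b(s)=\int_s^1e$, so that $|b(0)|^2=\mathcal L$. The unperturbed sampler follows the path $-a(s)$, whereas a sampler that ends at the source must finish along $b(s)$. We connect the two paths by three turns.

**Theorem 1 (Removal of the Gaussian Floor).** *Let $d\ge2$. For every schedule there are $\kappa_0>0$ and $N_0$ with the following property. For each $N\ge N_0$ and all sufficiently large $n$, there is a finite Gaussian mixture $q$ with mean zero and identity covariance such that*

$$\mathrm{TV}(q,\gamma_L)\le e^{-\kappa_0n/N^2}\qquad\text{and}\qquad\mathcal D_N(q)\le e^{-c_Nn},\quad c_N>0 .$$

*Proof.* Let $u_0=-e(0)$. In a plane containing $u_0$ and $b(0)$, divide the angle between them into three equal parts. For $i=1,2,3$, let $u_i$ be the orthogonal projection of $u_{i-1}$ onto the next ray. Each part is at most $\pi/3$, so

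$$\langle u_{i-1},u_i\rangle=|u_i|^2>0,\qquad b(0)=\lambda^2u_3\quad\text{for some }\lambda>0. \tag{6}$$

Let $\Omega=\operatorname{diag}(\dot\varphi_\ell(0)^2)$. For small $\delta>0$, take

$$(\tau_1,\tau_2,\tau_3,\tau_4)=(\delta^6,\delta^5,\delta^4,\lambda\delta^3),\qquad G_i=\delta^{-6}\Omega^{-1}u_i\quad(i=1,2).$$

Determine $G_3$ by requiring $f(0)=0$, that is, $\sum_i(A_{\tau_{i+1}}^2-A_{\tau_i}^2)G_i=b(0)$. The first two summands are $O(\delta^2)$, so $G_3=\delta^{-6}\Omega^{-1}(u_3+o(1))$ as $\delta\to0$. Hence, uniformly on $(0,\tau_4]$,

$$g_i(s)=\delta^{-6}s^2(u_i+o(1)),\qquad\dot g_i(s)=2\delta^{-6}s\,(u_i+o(1)).$$

We verify (5) using $\dot\Psi_i=2\langle\dot f,g_i\rangle+2\langle f-g_i,\dot g_i\rangle$.

Consider first $i=1$. For $0<s<\tau_1$ we have $\dot f=u_0+o(1)$ and $f=s(u_0+o(1))$. By (6),

$$\dot\Psi_1=\delta^{-6}s^2|u_1|^2\big(6-4s/\tau_1+o(1)\big)>0 .$$

On $[\tau_1,\tau_2)$ we have $\dot\Psi_1=2\langle f,\dot g_1\rangle-2\langle e,g_1\rangle$, where

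$$f=s(u_0+o(1))+\delta^{-6}(s^2-\tau_1^2)(u_1+o(1)).$$

By (6), both terms of $\dot\Psi_1$ are positive and bounded away from zero. Since $\Psi_1(0)=0$, condition (5) holds for $i=1$ at some positive level.

For $i=2,3$, take $\zeta_i=\sqrt\delta\,\tau_i$. On $[\zeta_i,\tau_{i+1})$, the contributions of $e$ and of times before $\tau_{i-1}$ are of lower order. Therefore

$$f=\delta^{-6}s^2(v+o(1)),\qquad\dot f=2\delta^{-6}s\,(v'+o(1)),$$

where $v,v'$ are convex combinations of $u_{i-1}$ and $u_i$. By (6),

$$\Psi_i=\delta^{-12}s^4(|u_i|^2+o(1)),\qquad\dot\Psi_i=4\delta^{-12}s^3(|u_i|^2+o(1)).$$

On $[0,\zeta_i]$ we have $|f|+|g_i|=O(\delta^{-5}\tau_i^2)$, and so $\Psi_i=O(\delta^2)\Psi_i(\tau_i)$. Thus for a fixed small $\delta$ the program is admissible at some level $\kappa_0>0$.

It remains to make the planned sampler exact. All $\nu_k$ and $\pi_k$ are centered Gaussians with diagonal covariance. In a coordinate with prior variance $1+v$, a step from angle $\varphi$ to angle $\varphi'$ is multiplication by

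$$\frac{\cos(\varphi'-\varphi)+v\sin\varphi\sin\varphi'}{1+v\sin^2\varphi}.$$

In phase $i$ we have $1+v=(1-2G_{i,\ell}/N)^{-1}$, and outside the phases $v=0$. In either case the logarithm of the multiplier is $N^{-2}\dot f_\ell(s_k)+O(N^{-3})$.

Replace $G_3$ by $G_3+\xi$, with $|\xi_\ell|\le1$. Summing over the steps, $N$ times the log standard deviation of coordinate $\ell$ under $\pi_0$ equals

$$-\xi_\ell\big(\sin^2\varphi_\ell(\tau_4)-\sin^2\varphi_\ell(\tau_3)\big)+O(1/N).$$

This is a continuous function of $\xi_\ell$ alone, so it vanishes at some $\xi_\ell=O(1/N)$. With this choice $\pi_0=\gamma_d$, and Proposition 2 completes the proof. ∎

The assumption $d\ge2$ only provides a plane in which to turn. Since eigenvalues may coincide, the theorem includes the isotropic Gaussian in even dimension.

### C. A Lower Bound for All Perturbations

A rare component can act only where the sampler is atypical. This restricts both the beginning and the end of its influence.

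**Theorem 2 (Robust Lower Bound).** *For every $s\in(0,1)$ with $|b(s)|^2<\kappa$,*

$$\underline\Phi_{\gamma_d}(\kappa)\ge\min\Big\{\mathcal L,\ \big(\sqrt\kappa-|a(s)|\big)_+^2\Big\}.$$

*Proof.* We may assume $|a(s)|^2<\kappa$. Use the empty program, and let $\omega_k$ be the law obtained from $\gamma_d$ after $k$ planned steps. The vectors of log standard deviations of $\pi_k$ and $\omega_k$ are $b(s_k)/N+O(N^{-2})$ and $-a(s_k)/N+O(N^{-2})$, respectively. Put $k_*=\lceil sN\rceil$. Since $|b|$ is decreasing, for large $N$ and small $\eta>0$ we have

$$D_{\rm KL}(\pi_k\|\gamma_d)<\kappa/N^2-\eta\qquad(k\ge k_*). \tag{7}$$

Let $q\in\mathcal Q_{\gamma_d}(\kappa)$. All estimates below are uniform in $q$. For $1\le k<N$, define

$$\Delta_k(x)=\frac1{\gamma_L(x)}\int\mathcal N(x;A_ky,B_k^2)\,|q-\gamma_L|(dy),\qquad \mathcal B_k=\{\Delta_k>e^{-\eta n}\}\cup\{|x|>n\}.$$

For large $n$, Markov's inequality gives

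$$\gamma_L(\mathcal B_k)\le3e^{-n(\kappa/N^2-\eta)}. \tag{8}$$

Outside $\mathcal B_k$, the posteriors under $q$ and $\gamma_L$ are within $O(e^{-\eta n})$ in total variation. By Lemma 1(a),(b) and the Cauchy–Schwarz inequality, $T_k$ matches $S_k^{\otimes n}$ there.

We first work backward from the output. For any $\vartheta$,

$$\pi_k^{\otimes n}(\mathcal B_k)\le e^{n\vartheta}\gamma_L(\mathcal B_k)+\pi_k^{\otimes n}\{\log(\pi_k^{\otimes n}/\gamma_L)>n\vartheta\}.$$

Choosing $\vartheta$ between the two sides of (7) shows that $\pi_k^{\otimes n}(\mathcal B_k)\to0$ for $k\ge k_*$.

Let $\mathcal S$ be the set of vectors whose root mean square in each mode is at least $1-n^{-1/4}$ times the standard deviation of that mode under $\pi_{k_*}$. Let $\mathcal E=T_{N-1}\circ\dots\circ T_{k_*}(\mathcal S)$. By Lemma 1(c), with probability tending to one, $y\sim\gamma_L$ has a preimage at step $k_*$ negligibly close to its planned preimage. Thus $\gamma_L(\mathcal E)\to1$, and hence $q(\mathcal E)\to1$.

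We next work forward from the initial noise $z$. By injectivity, $\hat p_q(\mathcal E)$ is the probability that the sampler lies in $\mathcal S$ at step $k_*$. Suppose that the planned trajectory from $z$ avoids every $\mathcal B_k$ with $k<k_*$. By Lemma 1(a), the actual trajectory stays negligibly close to it. Reaching $\mathcal S$ then requires the root mean square of $z$ in each mode to be at least $1-2n^{-1/4}$ times the standard deviation under $\pi_0$. The Chernoff bound for chi-square variables therefore gives

$$\hat p_q(\mathcal E)\le e^{-n(D_{\rm KL}(\pi_0\|\gamma_d)-o(1))}+\sum_{1\le k<k_*}\omega_k^{\otimes n}(\mathcal B_k).$$

Let $r=\sqrt\kappa/|a(s)|>1$. For $k<k_*$, the Rényi divergence of order $r$ of $\omega_k$ from $\gamma_d$ is at most $r|a(s)|^2/N^2+O(N^{-3})$. Hölder's inequality and (8) yield

$$-\frac1n\log\omega_k^{\otimes n}(\mathcal B_k)\ge\Big(1-\frac1r\Big)\frac{\kappa-r|a(s)|^2}{N^2}-\eta-O(N^{-3})-o(1).$$

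The first term on the right equals $(\sqrt\kappa-|a(s)|)^2/N^2$. Finally, data processing gives $\mathcal D_N(q)\ge q(\mathcal E)\log(1/\hat p_q(\mathcal E))-\log2$. Letting $n\to\infty$, then $\eta\to0$, and then $N\to\infty$ proves the theorem. ∎

## IV. General Sources and the Stability Threshold

For a regular $p$, put $b=\int_0^1e(s)\,ds$ and $\mathcal L_p=\|b\|^2$. Proposition 1, applied to the empty program, gives $\mathcal D_N(p^{\otimes n})=n(\mathcal L_p/N^2+O(N^{-3}))$. The next theorem shows that exponentially small perturbations can make this coefficient arbitrarily small, whatever the letter law and the schedule.

**Theorem 3 (Reduction for General Sources).** *For every regular $p$, every schedule and every $\kappa>0$,*

$$\overline\Phi_p(\kappa)\le\min\{\kappa,\mathcal L_p\}.$$

*Proof.* The choice $q=p^{\otimes n}$ gives the bound $\mathcal L_p$, so assume $\kappa<\mathcal L_p$ and fix $\eta>0$. Since $b$ has mean zero, it has a Hermite expansion $b=\sum_{m\ge1}b_m$, where $b_m$ is the component of degree $m$. Choose $K$ and $\rho\in(0,1)$ such that

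$$\sum_{m>K}\|b_m\|^2<\eta,\qquad\kappa<\sum_{m\le K}\rho^{2m}\|b_m\|^2<\kappa+\eta. \tag{9}$$

Because $p>0$, finitely many moments $\mathbb E_p[H(Y)Y^\alpha]$ of a smooth compactly supported function $H$ can be prescribed arbitrarily. Suppose that those with $|\alpha|<m$ vanish. Taylor expansion of the Gaussian kernel in its mean gives

$$\mathbb E_p[H(Y)\mid x_s=X_s(z)]=s^m\sum_{|\alpha|=m}\frac{\dot\varphi(0)^\alpha}{\alpha!}\,\mathbb E_p[H(Y)Y^\alpha]\,\mathrm{He}_\alpha(z)+O(s^{m+1}).$$

By the smoothness established in Appendix B, this expansion holds in $L^2(\gamma_d)$ and may be differentiated in $s$. Choose $H_m$ so that its leading term is $s^mb_m$.

Consider the program with the single phase $[\rho\delta,\delta)$ and the tilt $G_1=\lambda\sum_{m\le K}\delta^{-m}H_m$, where $0<\lambda<1$. Put $s=r\delta$ and $c_m(r)=1-\lambda+\lambda\max(r,\rho)^m$. As $\delta\to0$, (4) gives

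$$g_1\to\sum_{m\le K}\lambda r^mb_m,\qquad f\to\sum_{m\le K}c_m(r)b_m+\sum_{m>K}b_m .$$

The convergence holds in $C^1$ on each of $0\le r\le\rho$ and $\rho\le r\le1$. In the same sense,

$$\Psi_1\to\sum_{m\le K}\big(2\lambda r^mc_m(r)-\lambda^2r^{2m}\big)\|b_m\|^2 .$$

The $m$th coefficient has derivative $2\lambda mr^{m-1}(c_m-\lambda r^m)$ on $(0,\rho]$ and $2\lambda mr^{m-1}c_m$ on $[\rho,1]$. Both are positive. Hence the last two conditions in (5) hold for small $\delta$, with $\zeta_1=\rho\delta/2$.

Taking $\lambda$ close to $1$ and then $\delta$ small, (9) gives $\Psi_1(\rho\delta)>\kappa$ and $\|f(0)\|^2<\kappa+2\eta$. Propositions 1 and 2 yield $\overline\Phi_p(\kappa)\le\kappa+2\eta$, and $\eta$ is arbitrary. ∎

Combining the three theorems answers the question posed in the introduction.

**Corollary 1 (Stability Threshold).** *For the Gaussian source, $\underline\Phi(\kappa)=\overline\Phi(\kappa)=\mathcal L$ when $\kappa\ge\mathcal L$. When $0<\kappa<\mathcal L$,*

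$$\big(\sqrt\kappa-\sqrt{\mathcal L-\kappa}\big)_+^2\le\underline\Phi(\kappa)\le\overline\Phi(\kappa)\le\kappa<\mathcal L .$$

*Under the anisotropic tangent law, the lower bound improves to $(2\sqrt\kappa-\sqrt{\mathcal L})_+^2$. If $d\ge2$, then $\overline\Phi(\kappa)=0$ for $\kappa\le\kappa_0$.*

*Proof.* The upper bounds are Theorems 1 and 3. For $\kappa\ge\mathcal L$, let $s\downarrow0$ in Theorem 2. For $\kappa<\mathcal L$, let $s$ decrease to the solution of $|b(s)|^2=\kappa$. The vectors $a(s)$ and $b(s)$ have nonnegative entries and sum to $b(0)$, so $|a(s)|^2\le\mathcal L-\kappa$ at that point. Under the anisotropic tangent law they are parallel, so $|a(s)|=\sqrt{\mathcal L}-\sqrt\kappa$. ∎

The constant of [3] therefore has a second meaning. Under the anisotropic tangent law, the floor $\pi^4L/(64N^2)$ begins to fail at total variation distance $\exp(-\pi^4L/(64N^2))$, to leading order in the exponent. Removing the floor altogether requires an exponent no larger than a quarter of this one, and Theorem 1 achieves it with a fixed positive fraction.

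## V. Conclusion

When the dimension is large relative to the number of steps, the terminal error of DDIM depends on parts of the source that have exponentially small probability. The Gaussian discrepancy is therefore not a lower bound for sources with the same covariance, even among those exponentially close to the Gaussian. It remains a lower bound in a neighborhood whose radius is, to exponential order, the exponential of minus the discrepancy itself. These results do not conflict with the path-space theorem of [3], which concerns a different sampler and a different divergence.

The construction is an existence proof. The source depends on the schedule and has exponentially many components, and $N_0$ and $\kappa_0$ have not been optimized. Two questions remain open: the exact value of $\Phi(\kappa)$ between $\kappa_0$ and $\mathcal L$, and whether $\Phi_p$ vanishes near zero for non-Gaussian $p$.

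## Appendix A: Proof of Lemma 1

Put $P=B_{k+1}B_k^{-1}\succeq0$, $Q=A_{k+1}-PA_k\succ0$ and $H=A_kB_k^{-2}\succ0$. These matrices are diagonal, and

$$T_k(x)=Px+Q\nabla\psi(Hx),\qquad\psi(\xi)=\log\int e^{\xi\cdot y-|A_kB_k^{-1}y|^2/2}\,q(dy).$$

The derivatives of $\psi$ are the posterior cumulants. With $Z=B_k^{-1}(x-A_kY)$, Jensen's inequality gives

$$\mathbb E\big[e^{|Z|^2/2}\mid x\big]=\Big(\int e^{-|B_k^{-1}(x-A_ky)|^2/2}q(dy)\Big)^{-1}\le e^{C(n+|x|^2)}.$$

This proves (a).

Since $q$ is not supported on a hyperplane, $\nabla^2\psi\succ0$. As a function of $\xi=Hx$, the map $Q^{-1}T_k$ is therefore the gradient of a strictly convex function. This proves (b).

For (c), let $x'$ be the given point. Let $\varrho$ be a negligible bound on $|x'-S(x)|$ and on the two matching errors. By (a), $\|DT_k-I\|\le3/4$ on the ball of radius $8\varrho$ about $x$ when $n$ is large. The map $u\mapsto u-T_k(u)+x'$ is a $3/4$-contraction on this ball and moves its center by at most $2\varrho$. Its fixed point is the required preimage, and the bound on $D^2T_k$ controls the Jacobian there.

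Under the hypothesis of (d), $\psi(\xi)\ge c|\xi|^2-Cn$, so $T_k$ is onto. Since $\psi(0)\le0$, convexity gives

$$\xi\cdot Q^{-1}T_k(x)\ge\xi\cdot\nabla\psi(\xi)\ge c|\xi|^2-Cn.$$

Hence $|x|\le C(|T_k(x)|+\sqrt n)$, and the whole trajectory ending at $y$ has norm at most $C(|y|+\sqrt n)$. By (a), each log-determinant along it is at most $Cn\log(2+n+|y|^2)$. The change-of-variables formula proves (d). ∎

## Appendix B: Proof of Proposition 1

Call a smooth function of $x\in\mathbb R^d$ and of parameters in a compact set *tame* if each of its partial derivatives is bounded by a polynomial in $|x|$. In this appendix, $O(\cdot)$ bounds on functions may contain such a polynomial. Constants are independent of $N$, and are uniform over bounded sets of tilts in a finite-dimensional space.

*Regularity.* Fix a tilt $G$. For small $|\varepsilon|$, let

$$p_\varepsilon\propto p\,e^{\varepsilon G}\propto\exp\big(-\tfrac12y^\top\Theta_\varepsilon y+U_\varepsilon(y)\big).$$

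Let $(Y',Z')\sim\mathcal N(0,\Theta_\varepsilon^{-1})\otimes\gamma_d$ and $x'=A_sY'+B_sZ'$. Let $\mathsf K$ be the matrix of the linear regression of $(Y',Z')$ on $x'$. It is smooth in $(s,\varepsilon)$, including at $s=0,1$, because $\operatorname{Cov}(x')\succ0$.

Put $W=(Y',Z')-\mathsf Kx'$. Under the prior $p_\varepsilon$, the conditional law of $(Y,Z)$ given $x_s=x$ is the law of $\mathsf Kx+W$, reweighted by $e^{U_\varepsilon}$ evaluated at its first component. The density $p_\varepsilon^s(x)$ is proportional to the density of $x'$ times the mean of this weight. Since $U_\varepsilon$ is Lipschitz, the normalized weight is at most $Ce^{C|W|}$. Differentiating under the expectation gives the following facts.

- The function $\log p_\varepsilon^s(x)$ and the conditional moments of $(Y,Z)$ are tame, and $|\log p_\varepsilon^s(x)|\le C(1+|x|^2)$.
- The conditional mean of $(Y,Z)$ is uniformly Lipschitz in $x$.
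- The vector $(Y,Z)-\mathsf Kx$ is conditionally sub-Gaussian, uniformly in $x$.

Consequently, the map

$$S(x)=x+(A_{s+h}-A_s)\mathbb E_{p_\varepsilon}[Y\mid x]+(B_{s+h}-B_s)\mathbb E_{p_\varepsilon}[Z\mid x]$$

satisfies $\|DS-I\|+|S(0)|\le Ch$. For large $N$, all compositions of consecutive maps $S_k$, and their inverses, are uniformly Lipschitz and uniformly bounded at the origin. The same holds for the flow $X_s$, which is tame. In particular, the laws $\pi_k$ are uniformly sub-Gaussian.

*One step.* The function

$$\Lambda(x)=\log\frac{p_\varepsilon^{s+h}(S(x))\det DS(x)}{p_\varepsilon^s(x)}$$

is tame and vanishes at $h=0$. Its $h$-derivative also vanishes there, by the continuity equation. Thus $\Lambda=h^2\tilde e_s+O(h^3+|\varepsilon|h^2)$, which justifies (3).

Let $\Gamma_s=\log(p_\varepsilon^s/p^s)$. The function $\Gamma_s/\varepsilon$ is tame and equals $\mathbb E_p[G(Y)\mid x_s=x]$ at $\varepsilon=0$. For $\phi_k=\log(\pi_k/p^{s_k})$, a change of variables gives

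$$\phi_{k+1}(S_k(x))-\phi_k(x)=\Gamma_{s_{k+1}}(S_k(x))-\Gamma_{s_k}(x)-\Lambda(x). \tag{10}$$

Here $h=1/N$. For $k\in J$ we use the current tilt and $\varepsilon=1/N$, and otherwise $\varepsilon=0$.

The right side of (10) and its gradient are $O(N^{-2})$. Since $\phi_N=0$, summation gives $\phi_k=O(1/N)$ and $\nabla\phi_k=O(1/N)$. Also, $S_k\circ X_{s_k}=X_{s_{k+1}}+O(N^{-2})$.

Write $u_k\simeq u$ if both $u_k=u(s_k)+O(1/N)$ and $N(u_{k+1}-u_k)=\dot u(s_k)+O(1/N)$. Evaluating (10) at $x=X_{s_k}(z)$ and summing shows that

$$f_k:=N\phi_k\circ X_{s_k}\simeq f .$$

*Expectations.* The image of $\pi_k$ under $X_{s_k}^{-1}$ has density $e^{f_k/N}$ with respect to $\gamma_d$. For any tame $F_{s,\varepsilon}$, taking $\varepsilon=1/N$, we obtain

$$N\!\int F_{s_k,\varepsilon}\,d(\pi_k-p^{s_k})=N\,\mathbb E\big[(e^{f_k/N}-1)\,F_{s_k,\varepsilon}\circ X_{s_k}\big]\simeq\mathbb E\big[f(s)\,F_{s,0}\circ X_s\big]. \tag{11}$$

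The Taylor remainders here are bounded by $1/N$ times a polynomial times $1+e^{f_k/N}+e^{f_{k+1}/N}$. Their expectations are $O(1/N)$ because the laws $\pi_k$ are uniformly sub-Gaussian.

Taking $F=1$ shows that $f$ has mean zero. Next take $F=\Gamma_s/\varepsilon$ for the tilt $G_i$. The function $\int\Gamma_s\,dp^s$ is smooth in $(s,\varepsilon)$ and equals $-\varepsilon^2\|g_i(s)\|^2+O(\varepsilon^3)$. Together with (11), this gives $N^2\Psi_{jk}\simeq\Psi_i$. Finally,

$$D_{\rm KL}(\pi_0\|\gamma_d)=\mathbb E\big[\phi_0e^{\phi_0}-e^{\phi_0}+1\big]=N^{-2}\|f(0)\|^2+O(N^{-3}).$$

This proves the proposition. ∎

## Appendix C: Proof of Proposition 2

For $j\in J$ and $1\le k<N$, define the information density

$$\imath_{jk}(x,y)=\log\frac{\mathcal N(x;A_ky,B_k^2)}{\nu_j^{s_k}(x)}.$$

Let $\mathbb E_*$ denote expectation when $x\sim\pi_k$ and $y$ is drawn from the posterior of $\nu_j$ given $x$. Put $I_{jk}=\mathbb E_*\imath_{jk}$.

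**Lemma 2.** *There are constants $c_1,C_1>0$, independent of $N$, such that for large $N$, for $j\le k<N$ and for $|\beta|\le c_1$,*

$$I_{jk}-I_{jj}\ge c_1\frac{k-j}N,\qquad\log\mathbb E_*e^{\beta(\imath_{jk}-I_{jk})}\le C_1\beta^2 .$$

*Proof.* We have

$$\imath_{jk}+\log\det B_k=-\tfrac d2\log2\pi-\tfrac12|Z|^2-\log\nu_j^{s_k}(x).$$

By Appendix B, the right side is at most $C(1+|x|^2+|Z|^2)$ in absolute value, and $(x,Z)$ is uniformly sub-Gaussian. This gives the second bound.

The conditional mean of the right side given $x$ is tame. By (11),

$$I_{j,k+1}-I_{jk}=\mathcal I(s_{k+1})-\mathcal I(s_k)+O(N^{-2}),$$

where $\mathcal I(s)$ is the mutual information between $Y\sim p$ and $x_s$. The vector I-MMSE formula [16] gives, on $(0,1)$,

$$\dot{\mathcal I}(s)=\frac12\sum_\ell\mathbb E\operatorname{Var}(Y_\ell\mid x_s)\,\frac d{ds}\tan^2\varphi_\ell(s)>0 .$$

Since $\mathcal I(s)+\log\det B_s$ is smooth on $[0,1]$, this derivative tends to infinity as $s\to1$. It is therefore bounded below by a positive constant on $[\tau_1,1)$, which gives the first bound. ∎

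*Step 1: Weights and rates.* By (5) and Proposition 1, for large $N$ and every $j\in J$,

$$\Psi_{jj}>\kappa/N^2,\qquad\Psi_{jj}>\Psi_{jk}\ \ (k<j),\qquad|\Psi_{jk}-\Psi_{jj}|\le C|k-j|/N^3. \tag{12}$$

For the middle inequality, use the expansion of the values when $s_k<\zeta_i$ and that of the increments when $s_k\ge\zeta_i$. Condition (5) is open, so all requirements on $N$ in this proof are locally uniform in the tilts.

Fix $\eta\in(0,N^{-3})$ such that $4\eta$ is smaller than every gap in the strict inequalities of (12). Put

$$w_j=e^{-n(\Psi_{jj}-\eta)},\qquad w=\sum_{j\in J}w_j,\qquad R_j=I_{jj}+\frac{c_1}{2N},\qquad M_j=\lceil e^{nR_j}\rceil .$$

Draw independent codewords $Y_{j1},\dots,Y_{jM_j}$ from $\nu_j^{\otimes n}$, and let

$$q^\circ=(1-w)\,p^{\otimes n}+\sum_{j\in J}\frac{w_j}{M_j}\sum_{i=1}^{M_j}\delta_{Y_{ji}}.$$

*Step 2: The posterior along the planned trajectory.* Draw $y\sim p^{\otimes n}$ independently of the codebooks, and let $x_k\sim\pi_k^{\otimes n}$ be its planned preimages. Each estimate in this step holds outside an event of negligible probability.

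At $x_k$, the posterior odds of codebook $j$ against the main component are

$$\frac{w_j}{1-w}\cdot\frac{(\nu_j^{s_k})^{\otimes n}(x_k)}{(p^{s_k})^{\otimes n}(x_k)}\cdot V_{jk},\qquad V_{jk}=\frac1{M_j}\sum_ie^{\imath_{jk}^n(x_k,Y_{ji})}, \tag{13}$$

where $\imath^n_{jk}$ is the sum over letters. By the Chernoff bound, the logarithm of the middle factor is within $n\eta/2$ of $n\Psi_{jk}$. There are three cases.

If $k<j$, then $\mathbb EV_{jk}=1$, so $V_{jk}\le e^{n\eta}$. By (12), the odds are at most $2e^{-n\eta}$.

If $k>j$, subadditivity of $u\mapsto u^{1-\beta}$ and Lemma 2 give, for small $\beta>0$,

$$\mathbb EV_{jk}^{1-\beta}\le M_j^\beta\big(\mathbb E_*e^{-\beta\imath_{jk}}\big)^n\le2\exp\Big(-n\Big[\frac{c_1\beta(k-j)}{2N}-C_1\beta^2\Big]\Big).$$

Take $\beta=c_1/(4C_1N)$. Markov's inequality yields $V_{jk}\le e^{-c_2n(k-j)/N^2}$, with $c_2>0$ independent of $N$. Since $\eta<N^{-3}$, the last bound in (12) shows that the odds are negligible once $N$ is large.

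If $k=j$, let $F$ be a monomial of degree at most two on $\mathbb R^L$, and put $\vartheta=I_{jj}+c_1/(4N)$. Split each summand below according to whether $\imath_{jj}^n\le n\vartheta$, and bound the variance of the truncated part. With $\mathbb E_*$ now taken over $n$ independent letters, this gives

$$\mathbb E\Big|\frac1{M_j}\sum_iF(Y_{ji})e^{\imath_{jj}^n(x_j,Y_{ji})}-\mathbb E_*[F\mid x_j]\Big|\le\Big(\frac{e^{n\vartheta}}{M_j}\mathbb E_*F^2\Big)^{1/2}+2\,\mathbb E_*\big[|F|\,\mathbf 1\{\imath_{jj}^n>n\vartheta\}\big].$$

The first term is negligible because $\vartheta<R_j$. The second is negligible by the Cauchy–Schwarz inequality and Lemma 2. There are only $O(n^2)$ such monomials. Hence $V_{jj}-1$ is negligible, and the posterior mean and covariance of the codebook are negligibly close to those of $\nu_j^{\otimes n}$. Moreover, the odds (13) are at least $\frac12e^{n\eta/2}$.

We may now fix codebooks for which these conclusions, together with $|x_k|\le n$, hold at every step outside a set of $y$ of negligible probability. We may also require all codewords to have norm at most $n$, since this fails with probability at most $e^{O(n)-cn^2}$. At each step the intended component then carries all but a negligible part of the posterior, and every component has polynomially bounded posterior moments.

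*Step 3: Density and covariance.* Replace each atom by $\mathcal N(Y_{ji},e^{-2n}I)$. Then replace the main component by its image under an affine map that restores mean zero and identity covariance. This map can be chosen with coefficients within $w\operatorname{poly}(n)$ of those of the identity. Call the resulting source $q$. It is a finite Gaussian mixture when $p=\gamma_d$.

Since $\nabla\log p$ grows at most linearly, the log-density of the main component changes by at most $w\operatorname{poly}(n)(1+|y|^2)$. By (12) and the choice of $\eta$, for large $n$,

$$\mathrm{TV}(q,p^{\otimes n})\le w\operatorname{poly}(n)\le e^{-\kappa n/N^2}.$$

For $|x|\le n$, both replacements change the log-likelihood and the first two posterior moments of each component negligibly. For the atoms this follows from the Gaussian formulas. For the main component it follows from the log-density bound above and Lemma 1(a). Thus $q\in\mathcal Q_p(\kappa)$, and $T_k$ matches $S_k^{\otimes n}$ at every $x_k$, outside a set of $y$ of negligible probability.

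*Step 4: The terminal divergence.* Let $\hat r$ be the output law of the planned sampler on one letter. By Lemma 1(c) and the change-of-variables formula, $\log\hat p_q(y)-\log\hat r^{\otimes n}(y)$ is negligible outside the exceptional set. By Markov's inequality, $q/p^{\otimes n}$ exceeds one by at most a negligible amount outside a further set of negligible probability. Off the union $\mathcal B$ of these two sets,

$$\log\frac q{\hat p_q}\le\log\frac{p^{\otimes n}}{\hat r^{\otimes n}}+e^{-cn}.$$

The set $\mathcal B$ has negligible probability under $q$ as well. We have $\log q\le Cn^2$, and the main component satisfies the hypothesis of Lemma 1(d). Hence $\log(q/\hat p_q)\le Cn(n+|y|^2)$ everywhere. Also, $|\log(p^{\otimes n}/\hat r^{\otimes n})|\le C(n+|y|^2)$.

The fourth moments of $q$ and $p^{\otimes n}$ are polynomial in $n$. By the Cauchy–Schwarz inequality, the set $\mathcal B$ adds at most a negligible amount to $\mathcal D_N(q)$, and so does replacing $q$ by $p^{\otimes n}$ as the integrating measure. Therefore

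$$\mathcal D_N(q)\le nD_{\rm KL}(p\|\hat r)+e^{-c_Nn}=nD_{\rm KL}(\pi_0\|\gamma_d)+e^{-c_Nn}.$$

This proves the proposition. ∎
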